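# Max-Information, Item-Level Privacy, and Asymptotically Optimal User-Level Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much item-level differential privacy a learning algorithm needs in order to be converted into one that protects whole users, each holding $m$ samples. Ghazi et al. (NeurIPS 2023) showed that item-level parameter about $\varepsilon^2/\sqrt m$ yields user-level $(\varepsilon,\delta)$-privacy for every statistical task, and left the tight dependence on $\varepsilon$ open. We show that about $\min\{\varepsilon/\sqrt m,\varepsilon^3\}$ suffices, at an additive cost of $\tilde O(\varepsilon^{-5})$ users. For $m\ge\varepsilon^{-4}$ this parameter is optimal up to logarithmic factors.

The proof starts from the martingale argument that bounds the max-information of approximately private algorithms. We apply it to the quotient of two likelihood ratios, and find that the likelihood of an output nearly factorizes over users once a hidden random subsample is fixed. We also give a counterexample to a natural shortcut: at fixed $\varepsilon$, decreasing $\delta$ by a factor of about $\varepsilon^2$ can square the sample complexity of a task.

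## 1 Introduction

*User-level privacy* requires a learning algorithm to hide everything that one person contributes to its training set. When each person contributes many examples, this is much stronger than the usual *item-level* guarantee [DMNS06], which hides a single example.

There are two lines of work on its statistical cost. The first designs algorithms for particular tasks, such as mean estimation, convex optimization and distribution learning [LSA+21, NME22, KMM+26, Low26]. It typically finds that, with $m$ examples per user, the number of users needed for privacy scales as $1/(\varepsilon\sqrt m)$. The second gives reductions that apply to every task [GKM21, BGH+23, GKK+23]. The best of these explains the factor $\sqrt m$, but has $1/\varepsilon^2$ in place of $1/\varepsilon$. This paper belongs to the second line. Our main contribution is a reduction whose leading term has the right dependence on both parameters.

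### 1.1 User-Level Private Learning

A *statistical task* consists of a family of distributions $P$ on a domain $\mathcal X$ and, for each $P$, a set of correct outputs in $\mathcal Y$. We take $\mathcal X$ and $\mathcal Y$ to be finite; no bound below depends on their sizes. A dataset has $n$ users with $m$ items each. Privacy must hold for all pairs of datasets that differ in one user. Accuracy is required when all $nm$ items are drawn independently from $P$.

**Definition 1.1 (User Complexity).** We write $n_m(\varepsilon,\delta;\gamma)$ for the least number of users with which a user-level $(\varepsilon,\delta)$-differentially private algorithm is correct with probability at least $\gamma$ for every $P$ in the family. We omit $\gamma$ when it is $2/3$. The item-level sample complexity is $n_1$.

**Theorem 1.2 ([GKK+23, Theorem 10]).** *For every task, every $m$, and all sufficiently small $\varepsilon,\delta>0$,*
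$$n_m(\varepsilon,\delta;\gamma-o(1))\le\tilde O\left(\frac{n_1(\varepsilon_0,\delta_0;\gamma)}{m}+\frac{\log(1/\delta)}{\varepsilon}\right),$$
*where $\varepsilon_0=\varepsilon^2/\big(\log(1/\delta)\sqrt{m\log(m/\delta)}\big)$ and $\delta_0=\Theta\big(\delta\varepsilon/(m\log(1/\delta))\big)$.*

Its authors point out that the dependence on $\varepsilon$ does not match the task-specific bounds, and leave this as an open question. In this form, the question is whether $\varepsilon^2/\sqrt m$ can be replaced by $\varepsilon/\sqrt m$.

### 1.2 Max-Information (and Users)

Rogers, Roth, Smith and Thakkar [RRST16] proved that an $(\varepsilon_0,\delta_0)$-differentially private algorithm has approximate max-information $O(\varepsilon_0^2m+m\sqrt{\delta_0/\varepsilon_0})$ about $m$ independent items. They write a log-likelihood ratio as a sum of one term per item, truncate the rare large terms, and apply Azuma's inequality.

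This argument suggests that a *random* user has privacy loss about $\varepsilon_0\sqrt m$, although a worst-case user can have loss $\varepsilon_0m$. Statements of that kind are proved in [CLN+16, BGH+23, GKK+23]. The remaining difficulty is to pass from random users to worst-case users without increasing the loss.

### 1.3 Our Results

From here on, $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $1/\varepsilon$, $1/\delta$, $m$ and the sample size. Section 3 gives the exact form of our main theorem.

**Theorem 3.1 (Informal).** *Suppose $\mathcal A$ uses $N$ items and is $(\varepsilon_0,\delta_0)$-differentially private, with*
$$\varepsilon_0=\tilde\Theta\big(\min\{\varepsilon/\sqrt m,\ \varepsilon^3\}\big),\qquad\delta_0=\tilde\Theta(\delta\varepsilon^3/m^2).$$
*Then a user-level $(\varepsilon,\delta)$-differentially private algorithm with $N/m+\tilde O(\varepsilon^{-5})$ users reproduces the output distribution of $\mathcal A$ on i.i.d. data, up to total variation distance $\delta$.*

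Many item-level bounds have the form $n_{\rm priv}/\varepsilon+n_{\rm stat}$. Substituting this into the theorem gives the following.

**Corollary 1.3.** *If $n_1(\varepsilon,\delta;\gamma)=\tilde O(n_{\rm priv}/\varepsilon+n_{\rm stat})$ for all small $\varepsilon,\delta$, then*
$$n_m(\varepsilon,\delta;\gamma-\delta)=\tilde O\left(\frac{n_{\rm priv}}{\varepsilon\sqrt m}+\frac{n_{\rm stat}}{m}+\frac{n_{\rm priv}}{\varepsilon^3m}+\frac1{\varepsilon^5}\right).$$

The third term is absorbed by the first when $m\ge\varepsilon^{-4}$. It is absorbed by the second, for every $m$, when $n_{\rm stat}\ge n_{\rm priv}/\varepsilon^3$. For tasks where $n_{\rm priv}/n_{\rm stat}$ is proportional to the target error $\alpha$, as in learning discrete distributions, this means $\alpha\lesssim\varepsilon^3$.

Theorem 1.2 gives $n_{\rm priv}/(\varepsilon^2\sqrt m)$ for the first term. One can instead apply it at a larger $\bar\varepsilon$ and then subsample users, but this multiplies the second term by $\bar\varepsilon/\varepsilon$. When the first two terms of Corollary 1.3 are equal and dominant, the best choice of $\bar\varepsilon$ still uses a factor $\varepsilon^{-1/2}$ more users than we do.

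Theorem 4.1 shows that $\varepsilon/\sqrt m$ cannot be improved beyond logarithmic factors. We therefore settle the dependence on $\varepsilon$ once the number of items per user and the number of users exceed fixed polynomials in $1/\varepsilon$. We do not settle it below those thresholds: it remains open whether $\varepsilon/\sqrt m$ suffices for all $m$, and whether the additive term can be lowered to $\tilde O(1/\varepsilon)$. Like the reduction of [GKK+23], ours is computationally inefficient.

#### 1.3.1 Further Interpretation

An algorithm that refuses atypical datasets has to phase in its refusal over $k\approx\varepsilon^{-1}\log(1/\delta)$ changed users. In the transition region, the reduction of [GKK+23] runs $\mathcal A$ on a large well-behaved subset of the users. Neighboring datasets may select subsets that differ in about $k$ users, so the loss of one user is paid $k$ times. This is the source of the extra $1/\varepsilon$.

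We also select a well-behaved subset. We then put the discarded users back, each as a bounded multiplicative correction to the output probabilities. Because the likelihood nearly factorizes over users, the corrected probabilities hardly depend on which subset was selected.

One might instead apply a scalar Lipschitz extension to each output probability separately. Such extensions inspect about $n^k$ subsets, each with its own exceptional outputs of mass $\delta_0$, so the direct analysis needs $\delta_0\ll n^{-k}$. Theorem 4.2 shows that a smaller $\delta_0$ can be polynomially expensive. Our privacy proof uses only $O(k^2)$ subsets for each pair of neighbors.

### 1.4 Other Related Work

Testing an input privately before using it is due to Dwork and Lei [DL09]. Searching for a large stable subset appears in [KL23, GKK+23]. For real-valued functions, Linder et al. [LRSS25] removed the factor $k$ lost by that search; see also [AAS26] on high-dimensional functions. Borgs et al. [BCSZ18] extend purely private algorithms one output at a time.

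Our gradually varying user weights follow the stable outlier filters of [TCK+22, BHS23]. Our hidden subsample of random size adapts the idea, known as pinning or correlation rounding [Mon08, RT12], that conditioning on a random number of variables removes correlations. The lower bound in Section 4.1 is the standard fingerprinting argument [BUV14, DSS+15]. Similar user-level bounds appear in [NME22], and we include the proof for completeness.

## 2 Preliminaries

The letter $C$ and the notation $O(\cdot)$ stand for absolute constants. For sets we write $S+i$ and $V-u$ for adding and removing elements.

**Definition 2.1 (Indistinguishability and Privacy).** Distributions $\mu,\nu$ satisfy $\mu\approx_{\varepsilon,\delta}\nu$ if $\mu(E)\le e^\varepsilon\nu(E)+\delta$ and $\nu(E)\le e^\varepsilon\mu(E)+\delta$ for every event $E$. An algorithm is $(\varepsilon,\delta)$-differentially private at the item level (respectively, user level) if its output distributions satisfy this whenever one item (respectively, one user) is replaced.

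For functions $f,h$ on $\mathcal Y$, we write
$$f\le_\tau h\qquad\text{if}\qquad\sum_y\big(f(y)-h(y)\big)_+\le\tau.$$
Such inequalities can be added or chained, in which case the values of $\tau$ add. They can also be multiplied by a positive constant, which multiplies $\tau$.

We use the following standard facts.

- Basic composition, group privacy and the Gaussian mechanism [DR14].
- Hoeffding's lemma and Azuma's inequality.
- If $\ell$ values are sampled without replacement from a mean-zero population in $[-b,b]$, their sum exceeds $t$ in absolute value with probability at most $2e^{-t^2/(2\ell b^2)}$ [Hoe63].
- A sum $X$ of independent indicators satisfies $\Pr[X\ge t]\le2^{-t}$ whenever $t\ge6\,\mathbb EX$.

Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, and
$$k=2\left\lceil\tfrac2\varepsilon\ln\tfrac2\delta\right\rceil+1.$$

**Lemma 2.2 (Private Gate).** *There is $\pi:\mathbb Z_{\ge0}\to[0,1]$ with $\pi(0)=1$, with $\pi(t)=0$ for $t\ge k$, and with $\mathrm{Ber}(\pi(t))\approx_{\varepsilon/2,\delta/2}\mathrm{Ber}(\pi(t+1))$ for all $t$.*

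*Proof.* Let $T\in\{1,\dots,k\}$ have mass proportional to $e^{-\varepsilon|t-(k+1)/2|/2}$ at $t$, and put $\pi(t)=\Pr[T>t]$. Adjacent masses differ by a factor of at most $e^{\varepsilon/2}$, and each endpoint has mass at most $\delta/2$. Hence $T\approx_{\varepsilon/2,\delta/2}T-1$. ∎

## 3 User-Level Privacy from $(\varepsilon,\delta)$-Differentially Private Algorithms

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Let $\Lambda=\ln(nm/\delta)$, and suppose that $n\ge N/m+Ck^5\Lambda$. For every algorithm $\mathcal A:\mathcal X^N\to\mathcal Y$ there is an algorithm $\mathcal B:(\mathcal X^m)^n\to\mathcal Y\cup\{\bot\}$ such that:*

1. *$\mathcal B$ is user-level $(\varepsilon,\delta)$-differentially private.*
2. *If $\mathcal A$ is item-level $(\varepsilon_0,\delta_0)$-differentially private with*
$$\varepsilon_0\le\frac{c}{k\sqrt{m\Lambda}+k^3\Lambda},\qquad\delta_0\le\frac{c\,\delta}{k^3m^2},$$
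*then for every $P$, the output of $\mathcal B$ on a sample from $P^{nm}$ is within total variation distance $\delta$ of the output of $\mathcal A$ on a sample from $P^N$.*

The proof has three steps. We define $\mathcal B$ in terms of sets of users over which the likelihood factorizes. We then prove privacy, which needs no assumption on $\mathcal A$. Finally, we show that if $\mathcal A$ is private, then with high probability the likelihood factorizes over all the users.

### 3.1 The Algorithm

Let $c_1\le1/100$ be a small constant, fixed in Lemma 3.4, and put
$$a=\frac{c_1}{k},\qquad\eta=\frac ak,\qquad\delta_1=\frac{c_1\delta}{k^2}.$$
Let $r$ be a positive integer, fixed at the end of the proof, with $n\ge N/m+7k+r$.

Let $U$ index the $M=nm$ items of the dataset $\mathbf x$. For $V\subseteq U$ with $|V|\ge N$, let $F_V(y)$ be the probability that $\mathcal A$ outputs $y$ on a uniformly random ordered list of $N$ distinct elements of $V$.

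Call $V$ *large* if $|V|\ge M-7km$. Let $W\subseteq U$ be random: its size is uniform on $\{M-rm+1,\dots,M\}$, and it is uniform given its size. For large $V$ we always have $|V\cap W|\ge N+1$, and we define
$$G_V(y,W)=F_{V\cap W}(y).$$
Given its size, $V\cap W$ is a uniform subset of $V$, so $\mathbb E_WG_V=F_V$.

If $S$ is a set of users, $F_S$ and $G_S$ refer to the items of those users. For a function $f(y,W)$, we let $\|f\|$ denote the function $y\mapsto\mathbb E_W|f(y,W)|$.

**Definition 3.2 (Core).** A set of users $Z$ is a *core* of $\mathbf x$ if there are *witnesses* $\phi_i(y,W)\in[-a,a]$, one for each $i\in Z$, such that
$$\|G_{S+i}-e^{\phi_i}G_S\|\le_{\delta_1}\eta F_S\tag{1}$$
for all $S\subseteq Z$ with $|S|\ge n-7k$ and all $i\in Z\setminus S$.

The same witness must work for every $S$. Every subset of a core is a core, and singletons are cores vacuously. Whether $Z$ is a core depends only on the data of the users in $Z$.

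Let $g(\mathbf x)$ be $n$ minus the size of a largest core. Let $g_i(\mathbf x)$ be $n$ minus the size of a largest core containing $i$. If user $j$ is replaced, any core remains a core after $j$ is dropped. So $g$, and each $g_i$ with $i\ne j$, changes by at most 1.

> **Algorithm $\mathcal B(\mathbf x)$**
>
> 1. With probability $1-\pi(g(\mathbf x))$, output $\bot$ and stop.
> 2. Choose a largest core $Z$ and its witnesses $\phi_i$, $i\in Z$. Put $Z_i=Z$ for $i\in Z$.
> 3. For each $i\notin Z$, choose a largest core $Z_i$ containing $i$, and let $\phi_i$ be its witness for $i$.
> 4. Put $w_i=\min\{1,\max\{0,\,2-g_i(\mathbf x)/k\}\}$ for every $i$.
> 5. Output $y$ with probability proportional to
> $$q(y)=\mathbb E_W\Big[G_Z(y,W)\exp\Big(\sum_{i\notin Z}w_i\,\phi_i(y,W)\Big)\Big].$$

All choices are made by any fixed rule. The set $W$ is averaged out and is never released.

### 3.2 Privacy

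We begin by iterating (1).

**Claim 3.3.** *Let $Z$ be a core with witnesses $\phi_i$, and let $S\subseteq T\subseteq Z$ with $|S|\ge n-7k$. Then*
$$\Big\|G_T-G_S\exp\Big(\sum_{i\in T\setminus S}\phi_i\Big)\Big\|\le_{14k\delta_1}28aF_S\qquad\text{and}\qquad F_S\le_{28k\delta_1}2F_T.$$

*Proof.* Add the users of $T\setminus S$ one at a time, giving sets $S=S_0,S_1,\dots$. Let $D_l$ be the left side of the first inequality with $S_l$ in place of $T$. Since $7ka\le0.07$, we have $F_{S_l}\le2F_S+D_l$. By (1),
$$D_{l+1}\le_{\delta_1}e^aD_l+\eta F_{S_l}\le(e^a+\eta)D_l+2\eta F_S.$$
There are at most $7k$ steps, and $(e^a+\eta)^{7k}\le2$. This gives the first inequality. It implies $e^{-0.07}F_S\le_{14k\delta_1}F_T+0.28F_S$, which gives the second. ∎

**Lemma 3.4.** *If $c_1$ is small enough, $\mathcal B$ is user-level $(\varepsilon,\delta)$-differentially private.*

*Proof.* Let $\mathbf x,\mathbf x'$ differ in user $j$, and mark quantities for $\mathbf x'$ with primes. If $g$ or $g'$ exceeds $k$, then both are at least $k$ and both outputs are $\bot$. So assume $g,g'\le k$.

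Put $S=(Z\cap Z')-j$ and $B=[n]\setminus S$. Then $|B|\le2k+1$, and $G_S$ is the same for the two datasets. Define
$$h=\sum_{i\in B}w_i\phi_i,\qquad h'=\sum_{i\in B}w'_i\phi'_i.$$
Both are bounded by 1 in absolute value. Since $w_i=1$ for $i\in Z$, Claim 3.3 gives
$$\big|q-\mathbb E_W[G_Se^h]\big|\le_{O(k\delta_1)}O(a)F_S,\tag{2}$$
and the same holds for $q'$ and $h'$. Moreover,
$$\big|\mathbb E_W[G_S(e^h-e^{h'})]\big|\le e\sum_{i\in B}\|G_S(w_i\phi_i-w_i'\phi_i')\|.\tag{3}$$

The term $i=j$ in the sum is at most $2aF_S$. For $i\ne j$ we have $|w_i-w'_i|\le1/k$. If one of the two weights is zero, the term is at most $\eta F_S$. Otherwise it is at most $\eta F_S+\|G_S(\phi_i-\phi'_i)\|$, and we must compare the two witnesses.

In that case $Z_i$ and $Z_i'$ each omit fewer than $2k$ users. So $S_i=S\cap Z_i\cap Z'_i$ has at least $n-7k$ users, and $S_i+i$ avoids $j$. Apply (1) to the pair $(S_i,i)$ in both cores and subtract. Using $|\phi_i-\phi_i'|\le2|e^{\phi_i}-e^{\phi_i'}|$, we get
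$$\|G_{S_i}(\phi_i-\phi_i')\|\le_{4\delta_1}4\eta F_{S_i}.$$
Now apply Claim 3.3 to $S_i\subseteq S\subseteq Z$. Since $|\phi_i-\phi'_i|\le2a$ and $a^2\le\eta$,
$$\|G_S(\phi_i-\phi_i')\|\le_{O(k\delta_1)}2\|G_{S_i}(\phi_i-\phi_i')\|+56a^2F_{S_i}\le_{O(k\delta_1)}O(\eta)F_S.$$

Summing over $B$ and using (2) and (3) gives $|q-q'|\le_{O(k^2\delta_1)}O(a)F_S$. Claim 3.3 also gives $F_S\le_{28k\delta_1}2F'_{Z'}\le4q'$. Hence
$$|q-q'|\le_{O(k^2\delta_1)}O(a)\,q'.$$

The totals $Q=\sum_yq(y)$ and $Q'=\sum_yq'(y)$ lie in $[1/2,2]$, and they differ by $O(a+k^2\delta_1)$. Therefore
$$\Big|\frac qQ-\frac{q'}{Q'}\Big|\le\frac{|q-q'|}{Q}+\frac{q'}{Q'}\cdot\frac{|Q-Q'|}{Q}\le_{O(k^2\delta_1)}O(a)\frac{q'}{Q'}.$$
The same holds with the datasets exchanged.

We have $a\le c_1\varepsilon$ and $k^2\delta_1=c_1\delta$, and none of the hidden constants depends on $c_1$. So for small $c_1$, the two distributions in step 5 are $(\varepsilon/2,\delta/2)$-indistinguishable. Composing with Lemma 2.2 finishes the proof. ∎

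### 3.3 Factorization for Random Users

It remains to show that $[n]$ is usually a core. Permuting i.i.d. items does not change their law. We may therefore fix an arbitrary list of $M$ items, indexed by $U$, and deal them to the users uniformly at random. The functions $F_V$ and $G_V$, indexed by sets of items, do not depend on the deal. All probabilities in this subsection are over the deal.

Assume that $\mathcal A$ is $(\varepsilon_0,\delta_0)$-differentially private. Write $\int f=\sum_y\mathbb E_Wf(y,W)$, so that $\int G_V=1$. For a parameter $p\ge2$, put
$$b=3\varepsilon_0,\qquad\zeta=7km\delta_0,\qquad\lambda=\sqrt{pr}.$$
We assume the following inequalities, and verify them at the end:
$$r\ge\max\{p,7k\},\qquad e^{-p/2}\le\zeta,\qquad70\,kmp\,b^2\le1,\qquad4\lambda b\le1.\tag{4}$$

As in [RRST16], we expand a likelihood ratio one item at a time and truncate each factor. For large $V$ and $u\in V$, define these functions of $(y,W)$:

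- $\rho(V,u)=F_{(V\cap W)-u}(y)/F_{V\cap W}(y)$, with the convention $0/0=1$;
- $\tilde\rho(V,u)$, the truncation of $\rho(V,u)$ to $[e^{-\varepsilon_0},e^{\varepsilon_0}]$;
- $s(V,u)=\tilde\rho(V,u)-\operatorname{avg}_{v\in V}\tilde\rho(V,v)$.

Whenever $|T|>N$, we have $\operatorname{avg}_{u\in T}F_{T-u}=F_T$. So a zero denominator in $\rho$ forces a zero numerator, and $\rho(V,\cdot)$ averages to 1 over $V\cap W$. It equals 1 outside $W$, so it also averages to 1 over $V$.

**Claim 3.5.** *We have $|s(V,u)|\le b$ and $\operatorname{avg}_{u\in V}s(V,u)=0$. If $V-u$ is large, then*
$$\int\big|G_{V-u}-G_V(1+s(V,u))\big|\le4\delta_0.$$

*Proof.* The first two statements follow from the definition.

For the third, let $|T|>N$ and draw a list of $N$ distinct elements of $T$. If $u$ appears, replace it by a uniform unused element of $T$. The result is a uniform list from $T-u$ that differs from the original in at most one entry. Thus $F_T\approx_{\varepsilon_0,\delta_0}F_{T-u}$.

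Taking $T=V\cap W$ shows that $\int G_V|\rho(V,u)-\tilde\rho(V,u)|\le2\delta_0$. Averaging over $u$ gives $\int G_V|1-\operatorname{avg}_v\tilde\rho(V,v)|\le2\delta_0$. Adding these two bounds proves the claim. ∎

For a sequence $\mathbf u=(u_1,\dots,u_\ell)$ of distinct elements of $V$ such that $V-\mathbf u$ is large, let
$$L(V;\mathbf u)=\prod_{t=1}^\ell\big(1+s(V-\mathbf u_{<t},\,u_t)\big).$$

**Claim 3.6.** *Fix $(y,W)$, and let $\mathbf u$ be a uniformly random such sequence of length $\ell$. Then $L=L(V;\mathbf u)$ satisfies $\mathbb EL^{p}\le2^p$ and $\mathbb EL^{-p}\le2^p$. If $\ell b^2\le a/2$, then also*
$$\Pr[|\ln L|>a]\le2e^{-a^2/(8\ell b^2)}.$$

*Proof.* By Claim 3.5, the terms $s(V-\mathbf u_{<t},u_t)$ are martingale differences bounded by $b$. Their sum is within $\ell b^2$ of $\ln L$. The tail bound is then Azuma's inequality. Hoeffding's lemma gives $\mathbb EL^{\pm p}\le\exp(p^2\ell b^2/2+p\ell b^2)$, which is at most $2^p$ by (4), because $\ell\le7km$. ∎

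We will take a union bound over $n^{O(k)}$ sets of users. So $\delta_0$ may enter the mass of exceptional outputs, but it must stay out of the probability of an exceptional deal. The next claim achieves this.

**Claim 3.7.** *Let $\mathbf u$ be as in Claim 3.6, and put $V'=V-\mathbf u$. Except with probability $10e^{-p/2}$, both of the following hold:*

(a) $\int|G_{V'}-G_VL(V;\mathbf u)|\le22\zeta$.

(b) $\int(G_V+G_{V'})\,\mathbf 1\big[G_{V'}\notin[G_V/12,\,12G_V]\big]=O(\zeta)$.

*Proof.* Write $L=L(V;\mathbf u)$. By telescoping,
$$G_{V'}-G_VL=\sum_{t=1}^\ell E_t\cdot L(V-\mathbf u_{\le t};\mathbf u_{>t}),$$
where $E_t=G_{V-\mathbf u_{\le t}}-G_{V-\mathbf u_{<t}}\big(1+s(V-\mathbf u_{<t},u_t)\big)$.

Condition on $\mathbf u_{\le t}$. Then $E_t$ is fixed, and $\int|E_t|\le4\delta_0$. At every $(y,W)$, the factor multiplying $E_t$ has $p$-norm at most 2 over the remaining randomness. By Minkowski's inequality, the integral in (a) has $p$-norm at most $8\ell\delta_0\le8\zeta$. So (a) fails with probability at most $e^{-p}$.

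Let $H$ be the set of $(y,W)$ at which $L\notin[1/6,6]$. By Claim 3.6, $\mathbb E[(1+L)\mathbf 1_H]\le9e^{-p}$ at every point. By Markov's inequality and (4), we have $\int_HG_V(1+L)\le\zeta$ except with probability $9e^{-p/2}$. Together with (a), this bounds the contribution of $H$ to (b) by $23\zeta$.

Outside $H$, the condition in (b) implies $G_V+G_{V'}\le13|G_{V'}-G_VL|$. So (a) bounds the remaining contribution. ∎

So far we have bounded the effect of removing users. We now show that this effect hardly depends on which other users are present. For large sets $V'\subseteq V$, define the function of $(y,W)$
$$v(V,V')=\operatorname{avg}_{u\in V'}\big(\tilde\rho(V,u)-\tilde\rho(V',u)\big)^2.$$
The next lemma is the reason for introducing $W$. It holds at every $y$, with no exceptional mass.

**Lemma 3.8.** *For all large sets $V'\subseteq V$,*
$$\mathbb E_W\Big[\sqrt{G_VG_{V'}}\;v(V,V')\Big]\le\frac{36}{rm}\sqrt{F_VF_{V'}}.$$

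*Proof.* Fix $y$. For $M-rm\le J\le M$, let $\mathbb E_J$ denote expectation over a uniform $W$ of size $J$, and put
$$A_J=\mathbb E_J\sqrt{F_{V\cap W}F_{V'\cap W}}.$$
Write $\rho_u=\rho(V,u)$ and $\rho'_u=\rho(V',u)$, extended by 1 outside $V$ and $V'$ respectively. Both average to 1 over $u\in W$. Removing a uniform element of $W$ gives a uniform set of size $J-1$. Hence
$$A_J-A_{J-1}=\mathbb E_J\Big[\sqrt{G_VG_{V'}}\Big(1-\operatorname{avg}_{u\in W}\sqrt{\rho_u\rho_u'}\Big)\Big]=\frac12\,\mathbb E_J\Big[\sqrt{G_VG_{V'}}\,\operatorname{avg}_{u\in W}\big(\sqrt{\rho_u}-\sqrt{\rho'_u}\big)^2\Big].$$
Over the $rm$ possible sizes of $W$, these differences sum to at most $A_M=\sqrt{F_VF_{V'}}$.

Truncation gives $|\tilde\rho(V,u)-\tilde\rho(V',u)|\le3|\sqrt{\rho_u}-\sqrt{\rho'_u}|$. Terms with $u\notin W$ vanish, and $|W|\le M\le2|V'|$. So
$$v(V,V')\le18\operatorname{avg}_{u\in W}\big(\sqrt{\rho_u}-\sqrt{\rho'_u}\big)^2.$$
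Averaging over $J$ proves the lemma. ∎

Now fix a set of users $S$ with $|S|\ge n-7k$, and a user $i\notin S$. Let $\mathbf u=(u_1,\dots,u_m)$ be the items dealt to $i$, and let $K$ be the set of items dealt to users outside $S+i$. Define
$$V_t=U-\mathbf u_{<t},\qquad V_t'=V_t\setminus K,\qquad v_t=v(V_t,V'_t),$$
$$L_0=L(U;\mathbf u),\qquad L_1=L(U\setminus K;\mathbf u).$$
Thus $L_0$ describes removing $i$ from the whole dataset, and $L_1$ describes removing $i$ from $S+i$.

**Lemma 3.9.** *Fix $(y,W)$. Except with probability $(2m+3)e^{-p}$, we have $L_1\le6$ and*
$$\Big|\ln\frac{L_0}{L_1}\Big|\le5\sqrt{p/r}+5\lambda\sum_{t=1}^mv_t.$$

*Proof.* By Claim 3.6, $L_1>6$ has probability at most $e^{-p}$.

Condition on $K$ and reveal $u_1,u_2,\dots$ in order. Each $u_t$ is uniform in $V'_t$; write $\mathbb E_t$ for expectation over this choice. Put
$$\Delta_t=s(V_t,u_t)-s(V'_t,u_t),\qquad\xi_t=\ln\frac{1+s(V_t,u_t)}{1+s(V'_t,u_t)}.$$
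Then $\sum_t\xi_t=\ln(L_0/L_1)$. Also $|\xi_t-\Delta_t|\le2b|\Delta_t|$ and $|\xi_t|\le2|\Delta_t|\le4b$. Because the scores $s$ are centered,
$$\mu_t:=\mathbb E_t\Delta_t=-\frac1{|V'_t|}\sum_{u\in K}s(V_t,u),\qquad|\mu_t|\le b,\qquad\mathbb E_t\Delta_t^2\le v_t+\mu_t^2.$$

By (4), $|\lambda\xi_t|\le1$. Using $e^z\le1+z+z^2$ for $|z|\le1$, and then $2\lambda b|\Delta_t|\le b^2+\lambda^2\Delta_t^2$, we obtain
$$\ln\mathbb E_te^{\pm\lambda\xi_t}\le\lambda|\mu_t|+b^2+5\lambda^2(v_t+\mu_t^2)\le b^2+3\lambda|\mu_t|+5\lambda^2v_t.$$
The right side is determined before $u_t$ is revealed. Apply Markov's inequality to the two resulting exponential supermartingales. Except with probability $2e^{-p}$,
$$\Big|\sum_t\xi_t\Big|\le\frac{p+mb^2}{\lambda}+3\sum_t|\mu_t|+5\lambda\sum_tv_t.$$
The first term on the right is at most $2\sqrt{p/r}$.

To bound $\mu_t$, condition instead on $\mathbf u_{<t}$. Then $K$ is a uniform subset of $V_t$ of size at most $7km$, and $s(V_t,\cdot)$ has mean zero on $V_t$. By Hoeffding's inequality and (4), we have $|\sum_{u\in K}s(V_t,u)|\le1$ except with probability $2e^{-p}$. If this holds for every $t$, then $\sum_t|\mu_t|\le1/r\le\sqrt{p/r}$, since $|V'_t|\ge rm$. ∎

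We take the witness $\phi_i$ to be $-\ln L_0$ truncated to $[-a,a]$. It does not depend on $S$. Let $H_i$ be the set of $(y,W)$ at which $|\ln L_0|>a$.

**Lemma 3.10.** *There is an absolute constant $C_0\ge1$ such that, except with probability $O(me^{-p/2})$, the following holds: if $\int_{H_i}G_U\le\zeta$, then*
$$\|G_{S+i}-e^{\phi_i}G_S\|\le_{C_0m\zeta}C_0\sqrt{p/r}\,F_S.$$

*Proof.* Note that $V'_1$ is the set of items of $S+i$, and $V'_{m+1}$ is the set of items of $S$. Let $\mathcal V$ consist of the sets $V_t$ and $V_t'$ for $t\le m+1$. Each is a uniformly random subset of $U$ of its size.

Let $H$ be the set of $(y,W)$ at which at least one of the following occurs:

1. $G_V\notin[G_U/12,\,12G_U]$ for some $V\in\mathcal V$;
2. the conclusion of Lemma 3.9 fails;
3. $(y,W)\in H_i$.

Apply Claim 3.7 to every pair $(U,V)$ with $V\in\mathcal V$ and, conditionally on $K$, to the pair $(V'_1,V'_{m+1})$. Apply Markov's inequality to the $G_U$-mass of condition 2, whose expectation is at most $(2m+3)e^{-p}$. Except with probability $O(me^{-p/2})$, and under the hypothesis on $H_i$, we obtain
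$$\int_HG_U=O(m\zeta),\qquad\int|G_S-G_{S+i}L_1|\le22\zeta.\tag{5}$$
Claim 3.7(b) then gives
$$\int_H(G_S+G_{S+i})=O(m\zeta),\qquad F_V\le_{O(\zeta)}144F_S\quad\text{for all }V\in\mathcal V.\tag{6}$$

By (6), the set $H$ contributes total mass $O(m\zeta)$ to the quantity we are bounding. Outside $H$ we have $e^{\phi_i}=1/L_0$, so
$$G_{S+i}-e^{\phi_i}G_S=G_{S+i}\Big(1-\frac{L_1}{L_0}\Big)+e^{\phi_i}\big(G_{S+i}L_1-G_S\big).$$
By (5), the last term contributes total mass $O(\zeta)$.

For the other term, $L_1/L_0\le12$ outside $H$, so $|1-L_1/L_0|\le12|\ln(L_0/L_1)|$. Also $G_{S+i}\le144\sqrt{G_{V_t}G_{V_t'}}$ outside $H$, for each $t$. Lemmas 3.9 and 3.8 now give
$$\Big\|\mathbf 1_{H^c}\,G_{S+i}\Big(1-\frac{L_1}{L_0}\Big)\Big\|\le60\sqrt{p/r}\,F_{S+i}+O\Big(\frac{\lambda}{rm}\Big)\sum_{t=1}^m\sqrt{F_{V_t}F_{V'_t}}.$$
Since $\lambda/r=\sqrt{p/r}\le1$, the second part of (6) completes the proof. ∎

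*Proof of Theorem 3.1.* Fix $c_1$ as in Lemma 3.4. Privacy is preserved when $\delta_0$ is increased. So, for $c$ small enough, we may take
$$\delta_0=\frac{\delta_1}{7C_0km^2},$$
which makes $C_0m\zeta=\delta_1$. Since $k\le n$, we have $\ln(1/\zeta)=O(\Lambda)$.

For a large constant $C_1$, put
$$p=C_1k\Lambda,\qquad r=\lceil C_0^2p/\eta^2\rceil=O(k^5\Lambda).$$
For $C$ large enough, $n\ge N/m+7k+r$. So $\mathcal B$ is well defined, and part 1 is Lemma 3.4.

For part 2, the first two conditions in (4) hold by the choice of $p$ and $r$. Because $\lambda=O(k^3\Lambda)$, the last two hold when $c$ is small enough.

By Claim 3.6, for each user $i$,
$$\mathbb E\int_{H_i}G_U\le2e^{-a^2/(8mb^2)}\le2e^{-c_1^2\Lambda/(72c^2)}\le\frac{\zeta\delta}{2n},$$
again for small $c$. Thus $\int_{H_i}G_U\le\zeta$ for all $i$, except with probability $\delta/2$.

There are at most $n^{15k}$ pairs $(S,i)$. For $C_1$ large enough, Lemma 3.10 holds for all of them, except with probability $\delta/2$. When both events occur, (1) holds for every pair, because $C_0\sqrt{p/r}\le\eta$.

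Hence $[n]$ is a core with probability at least $1-\delta$. In that case $g(\mathbf x)=0$, the gate is passed, and $q=\mathbb E_WG_U=F_U$. Finally, the average of $F_U$ over $\mathbf x\sim P^{nm}$ is exactly the output distribution of $\mathcal A$ on $P^N$. ∎

## 4 A Lower Bound for Reductions and a Counterexample to Shrinking $\delta$

This section gives two limits on what can be improved. The first concerns $\varepsilon_0$ and the second concerns $\delta_0$.

**Theorem 4.1.** *For every $d$ there is a task such that*
$$n_1(\varepsilon_0,\delta_0)\le\frac{C\sqrt{d\ln(2/\delta_0)}}{\varepsilon_0}\qquad\text{and}\qquad n_m(\varepsilon,\delta)\ge\frac{\sqrt d}{14\,\varepsilon\sqrt m}$$
*for all $\varepsilon_0,\delta_0\in(0,1)$, all $m$, and all $\delta\le\varepsilon/\sqrt d$.*

To see the consequence, suppose a reduction achieves $n_m(\varepsilon,\delta)\le n_1(\varepsilon_0,\delta_0)/m+B$ for every task. Take $d=\lceil(28B\varepsilon)^2m\rceil$, and suppose $\delta\le\varepsilon/\sqrt d$. The lower bound is then at least $2B$, which forces
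$$\varepsilon_0=O\big(\varepsilon\sqrt{\ln(2/\delta_0)/m}\big).$$
So the parameter $\varepsilon/\sqrt m$ is optimal up to logarithmic factors, even when additive terms are allowed.

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that, whenever $\ln\frac1{\varepsilon\delta}\le c/\varepsilon$, some task satisfies*
$$n_1(\varepsilon,\delta)\le\frac{C\ln(2/\delta)}{\varepsilon}\qquad\text{and}\qquad n_1\Big(\varepsilon,\frac{c\,\varepsilon^2\delta}{\ln(2/\delta)}\Big)\ge\frac1{60\,\varepsilon^2}.$$

### 4.1 Proof of Theorem 4.1

For $t\in[-1,1]^d$, let $P_t$ be the product distribution on $\{\pm1\}^d$ with mean $t/2$. An output $\sigma\in\{\pm1\}^d$ is correct if $\langle\sigma,t\rangle\ge\|t\|_1-d/100$.

*Upper bound.* The Gaussian mechanism on $N$ items gives an estimate $\hat t$ with
$$\mathbb E\|\hat t-t\|_1=O\left(\frac d{\sqrt N}+\frac{d\sqrt{d\ln(2/\delta_0)}}{\varepsilon_0N}\right).$$
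The output $\sigma=\operatorname{sign}\hat t$ satisfies $\|t\|_1-\langle\sigma,t\rangle\le2\|\hat t-t\|_1$. Markov's inequality gives the claim.

*Lower bound.* Let $t$ be uniform. Correctness with probability $2/3$ implies
$$\mathbb E\langle\sigma,t\rangle\ge\tfrac13\mathbb E\|t\|_1-d/100\ge d/7.$$
For user $i$ with items $x_{i,1},\dots,x_{i,m}$, define $z_i\in\mathbb R^d$ by
$$z_{i,j}=(1-t_j^2)\sum_{l=1}^m\frac{x_{i,l,j}}{2+t_jx_{i,l,j}}.$$
Given $t$, its coordinates are independent, with mean zero and variance at most $m$. Each summand is the derivative in $t_j$ of the log-likelihood of one item. Integration by parts therefore gives
$$\sum_i\mathbb E\langle\sigma,z_i\rangle=\sum_j\mathbb E\big[(1-t_j^2)\,\partial_{t_j}\mathbb E[\sigma_j\mid t]\big]=2\,\mathbb E\langle\sigma,t\rangle\ge\frac{2d}7.$$

Let $\sigma'$ be the output when user $i$ is resampled. Then $\langle\sigma',z_i\rangle$ has mean zero and second moment at most $md$. Applying privacy to the positive and negative parts of $\langle\cdot,z_i\rangle$ gives
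$$\mathbb E\langle\sigma,z_i\rangle\le(e^\varepsilon-1)\,\mathbb E|\langle\sigma',z_i\rangle|+2\delta\,\mathbb E\|z_i\|_1\le2\varepsilon\sqrt{md}+2\delta d\sqrt m\le4\varepsilon\sqrt{md}.$$
Summing over $i$ yields $n\ge\sqrt d/(14\varepsilon\sqrt m)$. ∎

### 4.2 Proof of Theorem 4.2

Put
$$N=2k+1+\lceil\varepsilon^{-1}\ln(12/\delta)\rceil,\qquad d=\lceil2(N+5)/\delta\rceil.$$
The unknown is a string $\theta\in\{0,1\}^d$. An item reveals each coordinate of $\theta$ independently with probability $\varepsilon$, and erases the others. The correct outputs are the pairs $(j,\theta_j)$.

*Upper bound.* Call a set of items *solid* if its items do not contradict one another, and each of its subsets of size at least $N-2k-1$ reveals all but at most $\delta d/2$ coordinates. Subsets of solid sets are solid. So the number $g$ of items missing from a largest solid set changes by at most 1 when an item is replaced.

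The algorithm outputs $\bot$ with probability $1-\pi(g)$. Otherwise it takes a largest solid set and a uniform $j$. It outputs $j$ together with the value that this set reveals, or $\bot$ if the set reveals none.

For neighboring datasets with $g,g'\le k$, the two chosen sets share at least $N-2k-1$ items. They therefore give the same answer for all but a $\delta/2$ fraction of the indices $j$. If either of $g,g'$ exceeds $k$, both outputs are $\bot$. With Lemma 2.2, this proves $(\varepsilon,\delta)$-privacy.

On random data, a fixed set of $N-2k-1$ items misses each coordinate independently with probability at most $\delta/12$. It misses more than $\delta d/2$ coordinates with probability at most $2^{-\delta d/2}\le2^{-N-5}$. So the whole dataset is solid with probability at least $31/32$, and the output is correct with probability at least $31/32-\delta/2>2/3$.

*Lower bound.* For small $c$, the second privacy parameter in the statement is at most $\varepsilon/d$. Consider an $(\varepsilon,\varepsilon/d)$-private algorithm using at most $1/(60\varepsilon^2)$ items, and let $\theta$ be uniform.

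Put $\ell=\lfloor1/(10\varepsilon)\rfloor$. Some coordinate is revealed by more than $\ell$ items with probability at most $d\,2^{-\ell-1}$. By the hypothesis on $\varepsilon$ and $\delta$, this is at most $1/100$.

Fix any other erasure pattern, and let $\gamma$ be the conditional success probability. Flipping $\theta_j$ changes at most $\ell$ items. By group privacy, averaged over $\theta$,
$$\Pr[\text{output}=(j,\theta_j)]\le e^{0.1}\big(\Pr[\text{output}=(j,1-\theta_j)]+\ell\varepsilon/d\big).$$
Summing over $j$ gives $\gamma\le e^{0.1}(1-\gamma+0.1)$, so $\gamma<0.58$. The overall success probability is therefore below $2/3$. ∎
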